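\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf Sharp uncertainty bounds for nonlinear dynamics:\\
An elementary approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Covella and Fantuzzi: if an ordinary
differential equation evolves in a compact set and only finitely many
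statistics of its initial state are known, auxiliary functions bound the
worst-case expectation of an observable arbitrarily well. The vector field
need only be continuous, with unique solutions. We maximize the observable
over approximate trajectories and mollify the result once. This yields a
smooth function that satisfies the differential and terminal constraints
exactly, with no regularity estimate. A separating hyperplane in finite
dimensions accounts for the statistics. Occupation measures, the Liouville
equation and infinite-dimensional duality are not used. Convergence of the
associated sum-of-squares bounds follows as a corollary.
\end{abstract}

\section{Introduction}\label{s:intro}

How much machinery is needed to show that Lyapunov-like functions give
sharp bounds on the future of an uncertain system? Covella and
Fantuzzi~\cite{CF} use such \emph{auxiliary functions} to bound expectations
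for an ordinary differential equation (ODE) whose initial distribution is
only partly known. Their main result \cite[Theorem~2]{CF} is that, on
compact sets, the best such bound equals the worst-case expectation.

Their proof passes through a linear program over occupation measures. To
identify its value, they disintegrate a measure in time and use the fact
that every nonnegative solution of the Liouville equation is transported by
the flow. For a vector field that is only continuous, this fact is obtained
from the superposition principle~\cite{Ambrosio}. Weak-star compactness and
Sion's minimax theorem then close the duality gap. A recent treatment of a
related safety problem also goes through occupation measures~\cite{LC}.

More direct arguments exist for more regular dynamics. If the vector field
and the observable are continuously differentiable, composing the observable
with the flow already gives an auxiliary function. For locally Lipschitz
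fields, Fantuzzi and Goluskin \cite[Appendix~D]{FG}, following~\cite{HHT},
prove the sharpness of bounds on extreme events by mollifying a Lipschitz
function built from the flow and correcting for the resulting errors. These
arguments do not cover the theorem of~\cite{CF}, whose hypotheses allow flows
that are not Lipschitz.

Here we prove the full theorem with two short lemmas and a separating
hyperplane. We consider paths whose velocity is the vector field evaluated
at a nearby point of the given compact set. Every small translate of a short
Euler step is such a path, so the largest reachable value of the observable
cannot increase along any of these translates. Averaging over the translates
gives an auxiliary function. The function being averaged only has to be
bounded and measurable. Thus, there is no Lipschitz bound to prove and no
error to correct, and the data need not be extended or smoothed.

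The ideas behind this argument have a history. Perturbing the point at which
coefficients are evaluated, and then mollifying, is Krylov's method of
`shaking the coefficients'~\cite{Krylov}. It was applied in~\cite{BGQ,GS} to
linear programming duality for control problems with Lipschitz dynamics.
Enlarging the dynamics before smoothing is also standard in converse theorems
for Lyapunov and barrier functions~\cite{CLS,BS,Ratschan}. Our
Lemma~\ref{l:limit} is the compactness argument from Peano's existence
theorem \cite[Chapter~II]{Hartman}, and the separation step is classical for
moment problems~\cite{Isii}. Our contribution is to arrange the shaking so
that it needs no estimates, and to obtain from it a self-contained proof of
the theorem of~\cite{CF}.

\section{Problem statement}\label{s:problem}

Fix a time $T>0$ and nonempty compact sets $\X_0,\X\subset\R^n$, and write
$\Omega:=[0,T]\times\X$. The state evolves according to
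\begin{equation}\label{e:ode}
  \dot{\vec{x}}=\vec{f}(t,\vec{x}),\qquad \vec{x}(0)=\vec{x}_0 .
\end{equation}
We are also given a scalar observable $g$, an $\R^m$-valued function
$\vec{h}$, and a vector $\vec{c}\in\R^m$. The following assumptions are in
force throughout.
\begin{itemize}
\item[(A1)] For each $\vec{x}_0\in\X_0$, problem \eqref{e:ode} has exactly
one solution $\vec{x}(t;\vec{x}_0)$ on $[0,T]$, and this solution stays
in~$\X$.
\item[(A2)] The functions $\vec{f}:\Omega\to\R^n$, $g:\X\to\R$ and
$\vec{h}:\X_0\to\R^m$ are continuous.
\end{itemize}
These ask for no more than~\cite{CF} does. Assumption (A2) is implicit there:
the minimax step uses the weak-star continuity of a Lagrangian, which gives
(A2) when tested on Dirac measures. Section~\ref{ss:discontinuous} shows that
none of its three parts can be omitted. The set $\X$ need not be invariant
and may have empty interior.

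Set $G(\vec{x}_0):=g(\vec{x}(T;\vec{x}_0))$. This function is continuous on
$\X_0$, as we check after Lemma~\ref{l:limit}. The quantity to be bounded is
\begin{equation}\label{e:primal}
  p^\star:=\sup\left\{\int G\,\rd\mu_0:\;
  \int\vec{h}\,\rd\mu_0\le\vec{c}\right\},
\end{equation}
where $\mu_0$ ranges over probability measures on $\X_0$ and vectors are
compared entry by entry. If no measure meets the constraint, then
$p^\star=-\infty$.

\section{Sharp bounds on maximal expectations}\label{s:bounds}

For a function $v$ that is continuously differentiable near $\Omega$, put
$\Lie v:=\partial_t v+\vec{f}\cdot\nabla_{\vec{x}}v$. Call a triple
$(\alpha,\bbeta,v)$ with $\alpha\in\R$ and $\bbeta\in\R^m_+$
\emph{feasible} if
\begin{subequations}\label{e:constraints}
\begin{align}
  \Lie v&\le 0 &&\text{on }\Omega,\label{e:a}\\
  g&\le v(T,\cdot) &&\text{on }\X,\label{e:b}\\
  v(0,\cdot)&\le\alpha+\bbeta\cdot\vec{h} &&\text{on }\X_0.\label{e:c}
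\end{align}
\end{subequations}
Let $d^\star$ be the infimum of $\alpha+\bbeta\cdot\vec{c}$ over feasible
triples. We first recall the easy inequality from~\cite{CF}, with its proof.

\begin{proposition}\label{p:weak}
One has $p^\star\le d^\star$.
\end{proposition}

\begin{proof}
Take a feasible triple and $\vec{x}_0\in\X_0$. By \eqref{e:a} and the chain
rule, $t\mapsto v(t,\vec{x}(t;\vec{x}_0))$ is nonincreasing. Hence
\eqref{e:b} and \eqref{e:c} give
$G(\vec{x}_0)\le v(0,\vec{x}_0)\le\alpha+\bbeta\cdot\vec{h}(\vec{x}_0)$.
As $\bbeta\ge0$, every $\mu_0$ admissible in \eqref{e:primal} satisfies
$\int G\,\rd\mu_0\le\alpha+\bbeta\cdot\vec{c}$.
\end{proof}

The reverse inequality is the content of \cite[Theorem~2]{CF}. We obtain it
in the following form.

\begin{theorem}\label{t:main}
For every real $q>p^\star$ there is a feasible triple with
$v\in C^\infty(\R^{1+n})$ and $\alpha+\bbeta\cdot\vec{c}=q$. In particular,
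$p^\star=d^\star$.
\end{theorem}

The proof is in Section~\ref{s:proofs}. It does not depend on the next two
sections, which give a consequence of the theorem and illustrate its
hypotheses.

\section{Approximation via polynomial optimization}\label{s:sos}

Theorem~\ref{t:main} implies the convergence result \cite[Theorem~3]{CF} by a
standard argument, which is outlined in~\cite{CF} and written out here for
completeness.

\subsection{Preliminaries}

Let $\mathcal{S}=\{\vec{y}:\phi_1(\vec{y})\ge0,\dots,\phi_p(\vec{y})\ge0\}$
for polynomials $\phi_i$. Denote by $\Q(\mathcal{S})$ the set of polynomials
$\sigma_0+\sum_i\sigma_i\phi_i$ in which every $\sigma_i$ is a sum of
squares, and by $\Q_\omega(\mathcal{S})$ its elements of degree at most
$\omega$. The description of $\mathcal{S}$ is \emph{Archimedean} if
$r^2-|\vec{y}|^2\in\Q(\mathcal{S})$ for some $r$. In that case, Putinar's
theorem~\cite{Putinar} says that $\Q(\mathcal{S})$ contains every polynomial
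that is strictly positive on $\mathcal{S}$.

Suppose that $\vec{f}$, $g$ and $\vec{h}$ are polynomial and that $\X$ and
$\X_0$ have the above form. Describe $\Omega$ by adding $t(T-t)\ge0$ to the
inequalities for $\X$. Let $d_\omega^\star$ be the infimum of
$\alpha+\bbeta\cdot\vec{c}$ over $\alpha\in\R$, $\bbeta\in\R^m_+$ and
polynomials $v$ of degree at most $\omega$ such that
\begin{equation}\label{e:sos}
\begin{gathered}
  -\Lie v\in\Q_\omega(\Omega),\qquad v(T,\cdot)-g\in\Q_\omega(\X),\\
  \alpha+\bbeta\cdot\vec{h}-v(0,\cdot)\in\Q_\omega(\X_0).
\end{gathered}
\end{equation}

\subsection{Convergence of the bounds}

\begin{theorem}\label{t:sos}
If the descriptions of $\X$ and $\X_0$ are Archimedean, then
$d^\star_\omega\to p^\star$ as $\omega\to\infty$.
\end{theorem}

\begin{proof}
Since \eqref{e:sos} implies \eqref{e:constraints}, we have
$d_\omega^\star\ge p^\star$. Given $q>p^\star$ and $\varepsilon>0$, take the
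triple from Theorem~\ref{t:main}, add $\varepsilon(1+T-t)$ to $v$, and add
$\varepsilon(2+T)$ to $\alpha$. Each inequality in \eqref{e:constraints} now
holds with margin $\varepsilon$. Polynomials are dense in the $C^1$ functions
on a box containing $\Omega$, so we may replace $v$ by a polynomial and keep
the inequalities strict. The description of $\Omega$ is Archimedean because
$T^2-t^2=(T-t)^2+2t(T-t)$. Putinar's theorem therefore gives \eqref{e:sos},
and hence $d^\star_\omega\le q+\varepsilon(2+T)$, for all large $\omega$.
\end{proof}

\section{Examples}\label{s:examples}

\subsection{A flow that is not Lipschitz}

Take $\dot x=-x\log|x|$, with right-hand side zero at $x=0$, and let
$\X_0=\X=[0,1]$. While $x\neq0$, the quantity $\log|x|$ is a constant multiple
of $e^{-t}$. Thus no solution reaches or leaves the origin, and (A1) holds
with $x(t;x_0)=x_0^{\exp(-t)}$. For $T=\log2$ and $g(x)=x$ we get
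$G(x_0)=\sqrt{x_0}$. Composing the observable with the flow does not even
give a Lipschitz function, yet Theorem~\ref{t:main} applies.

If moreover $h(x)=x$ and $c=0$, then $p^\star=0$. Feasible triples satisfy
$\sqrt{x}\le\alpha+\beta x$ on $[0,1]$, which forces $\alpha>0$. So one cannot
take $q=p^\star$ in Theorem~\ref{t:main}.

\subsection{Discontinuous data}\label{ss:discontinuous}

Let $T=1$ and let $\chi$ be the indicator function of $(0,\infty)$. In each
case below (A1) holds, exactly one of $\vec{f}$, $g$, $h$ is discontinuous,
and $c=p^\star=0$.
\begin{enumerate}
\item Take $\vec{f}=(0,\chi(x_1))$, $g=x_2$, $h=0$, $\X_0=\{(0,0)\}$ and
$\X=[0,1]^2$. Feasibility gives $v(0,(s,0))\ge v(1,(s,1))\ge1$ for
$0<s\le1$.
\item Take $f=0$, $g=\chi$, $h=0$, $\X_0=\{0\}$ and $\X=[0,1]$. Feasibility
gives $v(0,s)\ge1$ for $0<s\le1$.
\item Take $f=0$, $g=1-x$ and $\X_0=\X=[0,1]$, with $h(x)=x$ on $(0,1)$,
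$h(0)=1$ and $h(1)=0$. Feasibility gives $1-s\le\alpha+\beta s$ for $0<s<1$.
\end{enumerate}
In all three cases, letting $s\to0$ shows that $\alpha\ge1$, so
$d^\star\ge1>p^\star$.

\section{Proofs}\label{s:proofs}

We work in spacetime, writing $\vec{z}=(t,\vec{x})$ and
$\vec{F}:=(1,\vec{f})$, so that $\Lie v=\vec{F}\cdot\nabla_{\vec{z}}v$. Let
$M:=\max_\Omega|\vec{F}|$.

\subsection{Auxiliary functions from approximate trajectories}

For $\delta>0$, a \emph{$\delta$-path} is a curve
$\bgamma:[0,\ell]\to\R^{1+n}$, with $\ell\ge0$, for which there is a
measurable $\bzeta:[0,\ell]\to\Omega$ satisfying
\begin{equation}\label{e:path}
  \bgamma(s)=\bgamma(0)+\int_0^s\vec{F}(\bzeta(r))\,\rd r,
  \quad \sup_{[0,\ell]}|\bgamma-\bzeta|<\delta .
\end{equation}
Two $\delta$-paths joined end to end form a $\delta$-path. Any sufficiently
small translate of a $\delta$-path is also one, with the same $\bzeta$,
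because the inequality in \eqref{e:path} is strict.

\begin{lemma}\label{l:limit}
Let $\bgamma_k:[0,\ell_k]\to\R^{1+n}$ be $\delta_k$-paths with
$\delta_k\to0$. If $\bgamma_k(0)\to(0,\vec{x}_0)$ with $\vec{x}_0\in\X_0$, and
$\bgamma_k(\ell_k)\to(T,\vec{y})$, then $\vec{y}=\vec{x}(T;\vec{x}_0)$.
\end{lemma}

\begin{proof}
The first entry of $\vec{F}$ is $1$, so $\ell_k\to T$. Continue each
$\bzeta_k$ beyond $\ell_k$ by its last value, and continue $\bgamma_k$ by the
integral in \eqref{e:path}. The curves $\bgamma_k$ are $M$-Lipschitz, so by
the Arzel\`a--Ascoli theorem a subsequence converges uniformly on $[0,T]$ to
a continuous curve $\bgamma$. For $s<T$ we eventually have $s\le\ell_k$, so
$\bzeta_k(s)\to\bgamma(s)$. Thus $\bgamma$ lies in the closed set $\Omega$,
and bounded convergence gives
\[
  \bgamma(s)=(0,\vec{x}_0)+\int_0^s\vec{F}(\bgamma(r))\,\rd r,
  \qquad 0\le s\le T.
\]
By (A1), $\bgamma(s)=(s,\vec{x}(s;\vec{x}_0))$. The claim follows because
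$|\bgamma_k(\ell_k)-\bgamma_k(T)|\le M|\ell_k-T|\to0$.
\end{proof}

Exact trajectories from $\X_0$ give $\delta$-paths for every $\delta$, with
$\bzeta=\bgamma$. The lemma therefore shows that the map
$\vec{x}_0\mapsto\vec{x}(T;\vec{x}_0)$ from $\X_0$ to the compact set $\X$
has a closed graph. So this map is continuous, and so is $G$.

Say that $\vec{z}\in\R^{1+n}$ \emph{$\delta$-reaches} $\vec{y}\in\X$ if some
$\delta$-path starts at $\vec{z}$ and ends at distance less than $\delta$ from
$(T,\vec{y})$. Define
\begin{equation}\label{e:w}
  w_\delta(\vec{z}):=\sup\{g(\vec{y}):\;
  \vec{z}\text{ $\delta$-reaches }\vec{y}\},
\end{equation}
with $w_\delta(\vec{z}):=\min_\X g$ if there is no such $\vec{y}$. Translating
paths shows that the points that $\delta$-reach a given $\vec{y}$ form an open
set. Hence the bounded function $w_\delta$ is lower semicontinuous, and in
particular measurable. Choose a smooth probability density $\rho_\delta$ on
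$\R^{1+n}$ supported in $\{|\vec{u}|\le\delta/2\}$ and set
\begin{equation}\label{e:v}
  v_\delta(\vec{z}):=\int w_\delta(\vec{z}+\vec{u})\,
  \rho_\delta(\vec{u})\,\rd\vec{u}.
\end{equation}
As a mollification of a bounded measurable function, $v_\delta$ belongs to
$C^\infty(\R^{1+n})$.

\begin{lemma}\label{l:feasible}
For every $\delta>0$, the function $v_\delta$ satisfies \eqref{e:a} and
\eqref{e:b}.
\end{lemma}

\begin{proof}
Let $\vec{z}\in\Omega$, $|\vec{u}|\le\delta/2$ and $0<\tau<\delta/(2M)$. The
segment $s\mapsto\vec{z}+\vec{u}+s\vec{F}(\vec{z})$, $0\le s\le\tau$, is a
$\delta$-path with $\bzeta\equiv\vec{z}$. Its first point therefore
$\delta$-reaches every $\vec{y}$ that its last point does, so
\[
  w_\delta(\vec{z}+\tau\vec{F}(\vec{z})+\vec{u})
  \le w_\delta(\vec{z}+\vec{u}).
\]
Averaging over $\vec{u}$ gives
$v_\delta(\vec{z}+\tau\vec{F}(\vec{z}))-v_\delta(\vec{z})\le0$. Divide by
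$\tau$ and let $\tau\to0$ to get $\Lie v_\delta(\vec{z})\le0$.

Next, let $\vec{y}\in\X$ and $|\vec{u}|\le\delta/2$. The point
$(T,\vec{y})+\vec{u}$ $\delta$-reaches $\vec{y}$ by the path with $\ell=0$ and
$\bzeta(0)=(T,\vec{y})$. Thus
$w_\delta((T,\vec{y})+\vec{u})\ge g(\vec{y})$, and averaging gives
$v_\delta(T,\vec{y})\ge g(\vec{y})$.
\end{proof}

\subsection{Proof of \texorpdfstring{Theorem~\ref{t:main}}{Theorem 1}}

Fix a real $q>p^\star$. We first choose $\alpha$ and $\bbeta$. The set
\[
  K:=\operatorname{conv}\left\{
  \big(G(\vec{x})-q,\;\vec{c}-\vec{h}(\vec{x})\big):\vec{x}\in\X_0\right\}
\]
is compact, being the convex hull of a compact subset of $\R^{1+m}$. It does
not meet the orthant $\R_+^{1+m}$. Otherwise, the weights of a convex
combination would define a probability measure $\mu_0$ with
$\int\vec{h}\,\rd\mu_0\le\vec{c}$ and $\int G\,\rd\mu_0\ge q>p^\star$.

Strict separation of these two convex sets gives a linear form
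$(\lambda,\bbeta)$ whose maximum on $K$ is smaller than its infimum on the
orthant. That infimum is then finite, so $(\lambda,\bbeta)\ge0$ and the
infimum is zero. Since $K$ is compact, the form stays negative on $K$ if
$\lambda$ is increased slightly. We may thus assume $\lambda>0$ and rescale to
$\lambda=1$. With $\alpha:=q-\bbeta\cdot\vec{c}$, negativity on $K$ gives
\begin{equation}\label{e:strict}
  G<H:=\alpha+\bbeta\cdot\vec{h}\qquad\text{on }\X_0 .
\end{equation}

By Lemma~\ref{l:feasible}, it remains to find $\delta$ such that
$v_\delta(0,\cdot)\le H$ on $\X_0$. Suppose there is none. Then, for
$\delta_k=1/k$, there are points $\vec{x}_k\in\X_0$ with
$v_{\delta_k}(0,\vec{x}_k)>H(\vec{x}_k)$. Since \eqref{e:v} is an average,
some $\vec{z}_k$ within $\delta_k$ of $(0,\vec{x}_k)$ satisfies
$w_{\delta_k}(\vec{z}_k)>H(\vec{x}_k)$. By \eqref{e:strict} this value exceeds
$\min_\X g$, so $\vec{z}_k$ $\delta_k$-reaches some $\vec{y}_k\in\X$ with
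\[
  g(\vec{y}_k)>H(\vec{x}_k).
\]
Along a subsequence, $\vec{x}_k\to\vec{x}_0\in\X_0$ and
$\vec{y}_k\to\vec{y}\in\X$. Lemma~\ref{l:limit} gives
$\vec{y}=\vec{x}(T;\vec{x}_0)$, so
$G(\vec{x}_0)=g(\vec{y})\ge H(\vec{x}_0)$. This contradicts \eqref{e:strict}.

Hence $(\alpha,\bbeta,v_\delta)$ is feasible for some $\delta$, and
$d^\star\le\alpha+\bbeta\cdot\vec{c}=q$. Letting $q$ decrease to $p^\star$
and using Proposition~\ref{p:weak} gives $p^\star=d^\star$, including when
$p^\star=-\infty$.\qed

\section{Conclusion}\label{s:conclusion}

We derived the strong duality theorem of Covella and Fantuzzi from one
mollification, the Arzel\`a--Ascoli theorem, and a separating hyperplane in
$\R^{1+m}$. The continuity of the vector field and the uniqueness of its
trajectories are used to identify a limit in Lemma~\ref{l:limit}, and play no
part in verifying the differential inequality. The proof also shows that the
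single family \eqref{e:v}, which does not depend on $\vec{h}$ or $\vec{c}$,
gives arbitrarily sharp bounds for every choice of initial statistics. It
gives no rate of convergence in $\delta$ or in the polynomial degree, and
\eqref{e:w} is not meant to be computed. For numerical bounds one should
still solve the semidefinite programs of~\cite{CF}.

\end{document}
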